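# The Exact Class of Bounded Test Functions in Edgeworth Expansions for Linear Rank Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schneller proved a first-order Edgeworth expansion for $Eq(\mathscr T_A)$, where $\mathscr T_A$ is a standardized linear rank statistic under the null hypothesis and $q,q',q''$ are bounded. He remarked that this result is not optimal. We determine how far it can be improved for bounded Borel functions $q$. The expansion of order $k\ge1$ holds for all matrices, with a remainder of the order of the $(k+3)$rd Lyapunov ratio, if and only if $q$ is continuous and the product of $q$ with the normal density has Fourier transform $O(|t|^{-k-1})$. The lower bound uses only two-sample statistics. We also find the critical constant in front of the corresponding Fourier seminorm; for the first order it is $4/3$. For bounded continuous $q$, the same condition is necessary and sufficient for the expansion to hold for all i.i.d. sums with $k+3$ moments.

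## 1. Introduction

Fix $n\ge2$, a real $n\times n$ matrix $A=(a_{ij})$ and a uniformly distributed permutation $\Pi$ of $\{1,\dots,n\}$. Suppose that $\sum_i a_{i\Pi(i)}$ is not constant. Centering the rows and columns and multiplying by a positive number gives a matrix $(\hat a_{ij})$ with vanishing row and column sums and $\sum_{i,j}\hat a_{ij}^2=n-1$. Put
$$\mathscr T_A=\sum_i\hat a_{i\Pi(i)},\qquad L_{p,A}=\frac1n\sum_{i,j}|\hat a_{ij}|^p,\qquad D_A=L_{4,A}^{1/2}.$$
The linear rank statistic $\mathscr T_A$ has mean 0 and variance 1. Its asymptotic normality goes back to Hoeffding (1951), and Bolthausen (1984) bounded its Kolmogorov distance from the normal law by a constant times $L_{3,A}$. For the first-order Edgeworth expansion $e_{1,A}$, Theorem 2.1 of Schneller (1989, 2026) gives
$$\Big|Eq(\mathscr T_A)-\int qe_{1,A}'\,dx\Big|\le K\big(\|q\|+\|q'\|+\|q''\|\big)D_A^2,\tag{1.1}$$
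where $K$ is absolute and $\|\cdot\|$ is the supremum norm. Schneller noted that (1.1) is not optimal and left its improvement open.

Our aim is to find all bounded functions $q$ for which the left side of (1.1) is $O(D_A^2)$ uniformly in $A$. With $\psi$ the standard normal density, let
$$\tilde q(t)=\int q(x)\psi(x)e^{-itx}\,dx .$$
By Theorem 2.2, these are exactly the continuous functions with $\tilde q(t)=O(t^{-2})$. Some of them are not Lipschitz. On the other hand, a derivative that is Hölder continuous of every order below 1 does not suffice.

By Theorem 2.4, the right side of (1.1) can be replaced by
$$\Big(K(\gamma)\|q\|+\gamma\sup_t t^2|\tilde q(t)|\Big)D_A^2$$
for every $\gamma>4/3$ and for no $\gamma<4/3$. Both theorems are proved for expansions of every order. Their upper bounds come from Theorem 2.7, which identifies the oscillatory part of the remainder.

For rank statistics, (1.1) is the only earlier result of this type known to us. Expansions of the distribution function require conditions on the matrix [see Schneller (2025)]. For independent summands, sufficient differentiability conditions on $q$ were given by Hipp (1977), Götze and Hipp (1978) and Barbour (1986). Borisov, Panchenko and Skilyagina (1998) studied how far such conditions can be reduced; see also Fang and Liu (2022) for later work. Several of these results allow unbounded $q$, which we do not consider. To our knowledge, a necessary and sufficient condition is new even for i.i.d. sums (Theorem 2.10).

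Oscillatory corrections to Edgeworth expansions originate with Esseen (1945). They have been developed by Dolgopyat and Hafouta (2020) for bounded integer-valued summands and by Dolgopyat and Fernando (2023) for finitely supported ones. Theorem 2.7 makes no arithmetic assumption on the matrix.

The results are stated in Section 2. In Section 3 we derive a basic equation by iterating a coupling of the kind used by Bolthausen and Schneller. We combine it with a permanent inequality of Roos (2019), which Roos (2020) applied to the normal approximation. Section 4 treats the low frequencies of $q$ and Section 5 the high ones. The main difficulty is that $\tilde q$ controls $q\psi$ rather than $q$, and we remove the weight by exponential tilting. Sections 6 and 7 contain the lower bounds.

## 2. The results

Hölder's inequality gives, for $2\le p\le r$, $r>2$ and $k\ge1$,
$$L_{p,A}\le L_{r,A}^{(p-2)/(r-2)},\qquad D_A^{k+1}\le L_{k+3,A},\qquad 1/n\le4D_A^2.\tag{2.1}$$
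Let $\varphi_A$ be the characteristic function of $\mathscr T_A$ and $\kappa_j$ its cumulants. Define polynomials $P_j$ by the formal identity
$$\exp\Big(\sum_{j\ge1}\frac{\kappa_{j+2}z^{j+2}}{(j+2)!}\,y^j\Big)=\sum_{j\ge0}P_j(z)y^j .$$
The expansion $e_{k,A}$ of order $k$ vanishes at $-\infty$ and satisfies
$$\int e^{itx}e_{k,A}'(x)\,dx=e^{-t^2/2}\sum_{j=0}^kP_j(it).$$
Schneller's $e_{1,A}$ has $n^{-1}\sum\hat a_{ij}^3=(n-1)(n-2)n^{-2}\kappa_3$ in place of $\kappa_3$. The difference is $O(D_A^2)$, so our statements for $k=1$ hold with either definition.

For a bounded Borel function $q:\mathbb R\to\mathbb R$ and $\alpha>0$ we write
$$\mathscr E_{k,A}(q)=Eq(\mathscr T_A)-\int qe_{k,A}'\,dx,\qquad [q]_\alpha=\sup_t|t|^\alpha|\tilde q(t)|,$$
$$N_{k,\alpha}(q)=\sup_A\frac{|\mathscr E_{k,A}(q)|}{L_{k+3,A}+D_A^\alpha}.$$
The last supremum runs over matrices of all sizes. The principal case is $\alpha=k+1$, where the denominator lies between $L_{k+3,A}$ and $2L_{k+3,A}$. Let $\mathscr Q_\alpha$ be the set of bounded continuous $q$ with $[q]_\alpha<\infty$.

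**2.2. Theorem.** *Let $k\ge1$ and $1<\alpha\le k+1$. A bounded Borel function $q$ satisfies $N_{k,\alpha}(q)<\infty$ if and only if $q\in\mathscr Q_\alpha$. In that case*
$$N_{k,\alpha}(q)\le K_1\big(\|q\|+[q]_\alpha\big),\qquad [q]_\alpha\le K_1\big(\|q\|+N_{k,\alpha}(q)\big),\tag{2.3}$$
*with $K_1=K_1(k,\alpha)$. All this remains true if the supremum defining $N_{k,\alpha}$ is restricted to two-sample matrices $a_{ij}=1_{\{i\le m\}}d_j$.*

With $\zeta$ the Riemann zeta function, put $\gamma_\alpha=2\zeta(\alpha)(2/\pi)^\alpha$. In particular $\gamma_2=4/3$.

**2.4. Theorem.** *Let $k\ge1$ and $1<\alpha\le k+1$.*

*(a) For every $\gamma>\gamma_\alpha$ there is $K_2=K_2(k,\alpha,\gamma)$ such that, for all $A$ and all $q\in\mathscr Q_\alpha$,*
$$|\mathscr E_{k,A}(q)|\le K_2\|q\|L_{k+3,A}+\gamma[q]_\alpha D_A^\alpha.\tag{2.5}$$

*(b) For $\gamma<\gamma_\alpha$ there is no such constant $K_2$.*

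To describe the source of the second term, let $(I,J)$ be a uniformly distributed pair of distinct indices, independent of $\Pi$. Put $\nu=(n-1)/4$ and
$$b=\hat a_{I\Pi(J)}+\hat a_{J\Pi(I)}-\hat a_{I\Pi(I)}-\hat a_{J\Pi(J)},\qquad V(t)=\nu E(1-\cos tb).\tag{2.6}$$
We call the elements of
$$\mathscr R_A=\{\tau\ne0:\ V'(\tau)=0,\ V(\tau)<D_A^{-1/10}\}$$
the *resonances* of $A$.

**2.7. Theorem.** *Let $k\ge1$ and $1<\alpha\le k+1$. There are positive constants $D_0$ and $K_3$, depending only on $k$ and $\alpha$, such that the following holds whenever $D_A\le D_0$. Distinct points $\tau,\tau'$ of $\mathscr R_A\cup\{0\}$ satisfy*
$$|\tau-\tau'|\ge\frac{\pi}{2D_A}\big(1-K_3D_A^{1/2}\big)\ge\frac3{2D_A},\tag{2.8}$$
*and every $q\in\mathscr Q_\alpha$ satisfies*
$$\Big|\mathscr E_{k,A}(q)-\sum_{\tau\in\mathscr R_A}\varphi_A(\tau)\tilde q(\tau)\Big|\le K_3\Big(\|q\|L_{k+3,A}+D_A^{\alpha+1/4}\sup_{|t|\ge1/D_A}|t|^\alpha|\tilde q(t)|\Big).\tag{2.9}$$

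Our last result concerns $X_m=m^{-1/2}(\xi_1+\dots+\xi_m)$, where the $\xi_i$ are independent copies of a variable $\xi$ with mean 0 and variance 1. Let $e_{k,m}$ be the expansion formed from the cumulants of $X_m$.

**2.10. Theorem.** *Let $k\ge1$ and let $q$ be bounded and continuous. The following statements are equivalent. The constants implied in (b) and (c) may depend on $q$ and on the law of $\xi$.*

*(a) $q\in\mathscr Q_{k+1}$.*

*(b) $Eq(X_m)-\int qe_{k,m}'\,dx=O(m^{-(k+1)/2})$ whenever $E|\xi|^{k+3}<\infty$.*

*(c) The relation in (b) holds whenever $\xi$ has finite support.*

**2.11. Remarks.** (a) Suppose that $q$ is bounded and Lipschitz and that $q''$ is a locally finite measure. Differentiating $q\psi$ twice gives
$$[q]_2\le\|q\|+2\|q'\|+\int\psi\,d|q''|.$$
Thus (2.5) contains (1.1), and it also covers functions with corners.

(b) If $q(x)=\sum_jc_je^{ijx}$ with $\sum|c_j|<\infty$, then $\tilde q(t)=\sum_jc_je^{-(t-j)^2/2}$. Hence $\sum_{j\ge1}j^{-2}\sin jx$ belongs to $\mathscr Q_2$, although its derivative is unbounded. In contrast,
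$$q(x)=\sum_{j\ge1}j4^{-j}\cos(2^jx)$$
has a derivative that is Hölder continuous of every order below 1, but $\tilde q(2^j)\ge j4^{-j}/2$. For this function the left side of (1.1) is not $O(D_A^2)$.

(c) Theorem 2.2 is false for $\alpha=1$; see Remark 7.6. We do not decide whether (2.5) holds with $\gamma=\gamma_\alpha$.

From now on, $c$, $C$ and the constants in $O(\cdot)$ depend only on $k$ and $\alpha$, unless stated otherwise. They may change from line to line. The number $D_0$ is decreased finitely often without comment. By (2.1), $D_A\le D_0$ forces $n$ to be large.

## 3. The basic equation

In this section the matrix need not be standardized. Write
$$T(\sigma)=\sum_ia_{i\sigma(i)},\qquad T=T(\Pi),\qquad \mu=ET,\qquad M(z)=Ee^{zT}.$$
Define $b$ and $V$ by (2.6) with $a$ in place of $\hat a$. Then $b=T(\Pi\circ(I\,J))-T$, and the pair $(T,T+b)$ is exchangeable. In particular $b$ is symmetric.

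We construct index sets $S_0\subset S_1\subset\cdots$, making all choices independently of $\Pi$. Start with $S_0=\{I,J\}$. At step $l\ge1$, list the elements of $S_{l-1}$ in uniformly random order as $I_1,\dots,I_r$. Choose $J_1,\dots,J_r$ independently, with $J_j$ uniform on the complement of $\{I_1,\dots,I_{j-1}\}$. Put
$$\Pi_l=\Pi\circ(I_r\,J_r)\circ\dots\circ(I_1\,J_1),\qquad \Delta_l=T(\Pi_l)-T,\qquad S_l=S_{l-1}\cup\{J_1,\dots,J_r\}.$$
Let $\mathscr G_l$ be the $\sigma$-field generated by the choices up to step $l$ and by the values of $\Pi$ on $S_l$. Then $|S_l|\le2^{l+1}$, and $b,\Delta_1,\dots,\Delta_l$ are $\mathscr G_l$-measurable. Given $\mathscr G_l$, the permutation $\Pi$ is uniform among those with the observed values on $S_l$.

**3.1. Lemma.** *(a) $\Pi_l$ is uniformly distributed and independent of $\mathscr G_{l-1}$.*

*(b) $\Delta_l$ is a sum of $2^l$ variables $b_j$, each of which satisfies $Ef(b_j)\le Ef(b)$ for all $f\ge0$ with $f(0)=0$.*

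**Proof:** (a) Condition on $\mathscr G_{l-1}$ and on $I_1,\dots,I_r$. Suppose that $\sigma$ is independent of $J_j$ and uniform among the permutations with prescribed values at $I_1,\dots,I_j$. The map $(\sigma,J_j)\mapsto\sigma\circ(I_j\,J_j)$ is a bijection onto the permutations with the prescribed values at $I_1,\dots,I_{j-1}$, so its image is uniform there. Apply this for $j=r,\dots,1$.

(b) Let $b_j$ be the change of $T$ caused by the transposition $(I_j\,J_j)$, with $b_j=0$ for $j>r$. The permutation to which this transposition is applied is uniform and independent of all the index choices. Given $j\le r$ and $I_j\ne J_j$, the pair $(I_j,J_j)$ is uniform by symmetry. On this event $b_j$ therefore has the conditional law of $b$, and off it $b_j=0$. ∎

**3.2. Lemma.** *For $z\in\mathbb C$ put $W_l=\nu b(e^{zb}-1)\prod_{j=1}^l(1-e^{z\Delta_j})$. For every $m\ge0$,*
$$M'(z)=\Big(\mu+\sum_{l<m}EW_l\Big)M(z)+E\big(W_me^{zT}\big).\tag{3.3}$$

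**Proof:** Summing over $(I,J)$ gives $E(b\mid\Pi)=-(T-\mu)/(2\nu)$. As in Stein (1986), exchangeability now yields
$$E\big((T-\mu)f(T)\big)=\nu E\big(b\,(f(T+b)-f(T))\big).$$
With $f(x)=e^{zx}$ this is the case $m=0$. By Lemma 3.1(a),
$$E(W_{l-1}e^{zT})=E(W_{l-1}e^{zT(\Pi_l)})+E(W_le^{zT})=M(z)EW_{l-1}+E(W_le^{zT}),$$
and induction finishes the proof. ∎

The choice $f(x)=x$ above shows that $\nu Eb^2=\operatorname{Var}T$. Each of the four entries in $b$ has a uniformly distributed position, so
$$\nu E|b|^p\le4^{p-1}n^{-1}\sum_{i,j}|a_{ij}|^p,\qquad p\ge1.\tag{3.4}$$

We also need the following inequality of Roos (2019). It is his Theorem 1.3, formula (22), combined with his (13) and (24) and applied to the matrix $(e^{za_{ij}})$. With $d=\lfloor n/2\rfloor$ and $X=a_{I\Pi(I)}+a_{J\Pi(J)}$,
$$|M(z)|^2\le\Big(\tfrac14E\big|e^{zX}+e^{z(X+b)}\big|^2\Big)^d\Big(E\big|e^{za_{I\Pi(I)}}\big|^2\Big)^{n-2d},\qquad z\in\mathbb C.\tag{3.5}$$
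Since $d\ge2\nu$, it follows that
$$|M(it)|\le e^{-V(t)/2},\qquad t\in\mathbb R.\tag{3.6}$$

## 4. The low frequencies

In Sections 4 to 6 we take $a_{ij}=\hat a_{ij}$ and drop the index $A$. From $\nu Eb^2=1$, $\nu Eb^4\le64D^2$ and $1-\cos x\ge x^2/2-x^4/24$ we obtain
$$V(t)\ge t^2/3\qquad\text{for }|t|\le1/(4D).\tag{4.1}$$
Write $\hat f(t)=\int f(x)e^{itx}dx$, and let $g_k$ be the Fourier transform of $e_k'$.

**4.2. Lemma.** *Let $k\ge0$.*

*(a) For every $A$ we have $|\kappa_j|\le CL_j$ for $3\le j\le k+2$.*

*(b) If $D\le D_0$, then $\delta_k=\varphi-g_k$ satisfies*
$$|\delta_k(t)|+|\delta_k'(t)|\le CL_{k+3}(1+|t|)^Ce^{-t^2/12}\qquad\text{for }|t|\le1/(4D).$$

**Proof:** Take $z=it$ and $m=k+1$ in (3.3). With $G(t)=i\sum_{l\le k}EW_l$,
$$\varphi'=G\varphi+iE(W_{k+1}e^{itT}).$$
The function $G$ is a sum of boundedly many terms $\pm i\nu E(be^{itY})$, where $Y$ is a sum of some of $b,\Delta_1,\dots,\Delta_k$. Hölder's inequality, Lemma 3.1(b) and (3.4) therefore give
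$$\|G^{(j)}\|\le CL_{j+1}\quad(1\le j\le k+2),\qquad E|W_{k+1}|\le CL_{k+3}|t|^{k+2}.$$
In particular $\varphi'/\varphi-G$ vanishes to order $k+2$ at 0. The Taylor polynomial of $G$ of degree $k+1$ is thus
$$-t+\sum_{j=1}^kp_j(t),\qquad p_j(t)=\frac{i\kappa_{j+2}(it)^{j+1}}{(j+1)!}.$$
Comparing coefficients proves (a). Moreover, $G$ differs from this polynomial by at most $CL_{k+3}|t|^{k+2}$.

Given $\mathscr G_{k+1}$, the variable $T$ is a constant plus the unstandardized statistic of a submatrix $B$, obtained by deleting $r\le2^{k+2}$ rows and as many columns. The probability that $b$ involves one of $r$ given rows or $r$ given columns is at most $4r/n$. For large $n$, the function $V_B$ belonging to $B$ consequently satisfies $V_B\ge V/2-r$. By (3.6) and (4.1),
$$|E(e^{itT}\mid\mathscr G_{k+1})|\le Ce^{-t^2/12}\qquad\text{for }|t|\le1/(4D),$$
and the same bound holds for $|\varphi(t)|$.

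Differentiating the identity that defines the $P_j$ gives $g_k'+tg_k=\sum_{j=1}^kp_jg_{k-j}$. Hence, for $|t|\le1/(4D)$,
$$\delta_k'+t\delta_k=\sum_{j=1}^kp_j\delta_{k-j}+O\big(L_{k+3}|t|^{k+2}e^{-t^2/12}\big).$$
We use induction on $k$; the sum is empty for $k=0$. By (2.1), $L_{j+2}L_{k-j+3}\le L_{k+3}$. So the right side is bounded by $CL_{k+3}(1+|t|)^Ce^{-t^2/12}$. Part (b) follows from
$$\delta_k(t)=\int_0^te^{(v^2-t^2)/2}\big(\delta_k'(v)+v\delta_k(v)\big)\,dv.\qquad∎$$

By (a) and (2.1), the coefficients of $P_1,\dots,P_k$ are $O(1+L_{k+3})$. Thus, for every $A$,
$$|\mathscr E_k(q)|\le C\|q\|(1+L_{k+3}).\tag{4.3}$$

Fix a smooth even function $w$ with $1_{[-1,1]}\le w\le1_{[-2,2]}$. Define $U$ by $\hat U(t)=w(8Dt)$ and split $q$ as
$$q=q*U+u.$$
The $L^1$ norm of $U$ does not depend on $D$, so $\|u\|\le C\|q\|$.

**4.4. Lemma.** *If $k\ge1$ and $D\le D_0$, then*

*(a) $|E(q*U)(T)-\int qe_k'\,dx|\le C\|q\|L_{k+3}$;*

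*(b) $|\tilde u(t)|\le C\|q\|e^{-c/D^2}$ for $|t|\le1/(16D)$;*

*(c) $|\tilde q(t)-\tilde u(t)|\le C\|q\|e^{-ct^2}$ for $|t|\ge1/D$.*

**Proof:** Each left side equals $|\int qf\,dx|$ for a Schwartz function $f$. In the three cases $\hat f(v)$ is, respectively,
$$w(8Dv)\delta_k(v)-(1-w(8Dv))g_k(v),\qquad(1-w(8Dv))e^{-(v-t)^2/2},\qquad w(8Dv)e^{-(v-t)^2/2}.$$
The Cauchy–Schwarz inequality and Plancherel's identity give $\|f\|_1\le\|\hat f\|_2+\|\hat f'\|_2$. This yields (b) and (c). In case (a), Lemma 4.2 gives
$$\|f\|_1\le CL_{k+3}+C(1+L_{k+3})e^{-c/D^2},$$
which is $O(L_{k+3})$ by (2.1). ∎

## 5. Proof of Theorem 2.7

Let $D\le D_0$. Put $H=D^{-1/10}$ and $\beta=1/(\alpha-1)$, and define $R>0$ by
$$e^{-R^2/4}=D^{k+1+\beta}.$$
As $D\to0$, every factor $e^{CR}$ grows more slowly than any positive power of $1/D$.

**5.1. Lemma.** *The components of $\{V<H\}$ are bounded intervals $\Lambda_\tau$, indexed by $\tau\in\mathscr R\cup\{0\}$, where $\tau$ is the only critical point of $V$ in $\Lambda_\tau$. For $t\in\Lambda_\tau$,*
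$$|t-\tau|\le2\sqrt H,\qquad V''(t)=1+O(D\sqrt H),\qquad V'(t)=t-\tau+O(DH).$$
*Moreover, (2.8) holds.*

**Proof:** By the Cauchy–Schwarz inequality and (3.4),
$$0\le1-V''(t)=\nu E\big(b^2(1-\cos tb)\big)\le12D\sqrt{V(t)}.$$
Hence $V''\ge1/2$ on $\{V\le16H\}$. Each component of $\{V<H\}$ is therefore bounded, and $V$ has exactly one critical point in it, a minimum. The three estimates follow.

For (2.8) we first sharpen (3.4). Let $i,i',j,j'$ be independent uniform indices. Then
$$(1-1/n)^2Eb^4=E(a_{ij}+a_{i'j'}-a_{ij'}-a_{i'j})^4.$$
Expand the right side into $4^4$ monomials. A monomial has mean zero if one of the four indices occurs in it exactly once. This leaves 8 patterns for the row indices and 8 for the column indices. Each of the 64 remaining monomials has absolute mean at most $D^2/n$. Thus
$$\nu Eb^4\le16D^2\,n/(n-1).\tag{5.2}$$

Now let $t=\tau-\tau'\ne0$. As in the concentration estimates of Halász (1977), we use that $\sqrt V$ is subadditive. This holds because $\sqrt{V(t)}$ is a multiple of the $L^2$ norm of $e^{itb}-1$. It gives $V(t)\le4H$.

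If $|t|\le1/(4D)$, then $t^2\le12H$ by (4.1). Since $V(v)\le v^2/2$, we would have $\sqrt V\le\sqrt H+\sqrt{6H}<4\sqrt H$ between $\tau$ and $\tau'$. Then $V$ would be strictly convex between two of its critical points, which is impossible. So $|t|>1/(4D)$.

For $0<\eta<1$ and all real $x$,
$$x^2\le\frac{x^4}{4\pi^2(1-\eta)^2}+\frac2{\eta^2}(1-\cos x).$$
Indeed, the first term suffices for $|x|\ge2\pi(1-\eta)$. The second suffices otherwise, because $\sin y\ge y(1-y/\pi)$ on $[0,\pi]$. Put $x=tb$ and $\eta=D^{1/2}$, take expectations and multiply by $\nu/t^2$. This gives
$$1\le\frac{t^2\,\nu Eb^4}{4\pi^2(1-D^{1/2})^2}+128DH.$$
Together with (5.2) and $1/n\le4D^2$, this proves (2.8). ∎

Next we truncate. Let $a_{ij}^\circ=a_{ij}1_{\{|a_{ij}|\le1\}}$, and let $T^\circ,\mu^\circ,b^\circ,V^\circ$ belong to this matrix. Summing over the discarded entries gives
$$P(T^\circ\ne T)\le\min(D^2,L_{k+3}),\qquad|\mu^\circ|\le D^2,\qquad\nu P(b^\circ\ne b)\le D^2.\tag{5.3}$$
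By Hölder's inequality and (3.4), $V^\circ-V$ and its first two derivatives are $O(D^2)$, uniformly on $\mathbb R$. For the rest of this section, $M$, $W_l$ and $\Delta_l$ refer to the truncated matrix.

The next lemma shows that, near a resonance, $M$ is close to a multiple of the shifted normal moment generating function.

**5.4. Lemma.** *Let $|s|\le2R$.*

*(a) $M(s)\le2e^{s^2/2}$.*

*(b) If $\tau\in\mathscr R\cup\{0\}$ and $t\in\Lambda_\tau$, then*
$$\big|e^{-s^2/2}M(s+it)-\varphi(\tau)e^{is(t-\tau)-(t-\tau)^2/2}\big|\le CD^{3/8}\sqrt H.$$

*(c) If $V(t)\ge H$, then $|M(s+it)|\le e^{-\sqrt H}$.*

**Proof:** Let $z=s+it$ with $t\in\Lambda_\tau$, and apply (3.3) with $m=1$. Expand $e^{sb^\circ}$ to first order. Since $b^\circ$ is symmetric, $|b^\circ|\le4$ and $L_3\le D$, Lemma 5.1 gives
$$\mu^\circ+EW_0=i(V^\circ)'(t)+s(V^\circ)''(t)+O(e^{CR}D)=z-i\tau+O(e^{CR}DH).$$

For the last term of (3.3), note that $|\Delta_2|\le16$. Lemma 3.1(a) therefore yields
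$$E(e^{sT^\circ}\mid\mathscr G_1)\le e^{CR}M(s).$$
The function $\rho(x)=|x|+|e^{itx}-1|$ is subadditive, and $|e^{zx}-1|\le e^{CR}\rho(x)$ for $|x|\le8$. Furthermore, $\rho(b^\circ)\le6$ and $\nu E\rho(b^\circ)^2\le CH$. By Hölder's inequality and Lemma 3.1(b),
$$E|W_1|\le e^{CR}\big(\nu E|b^\circ|^4\big)^{1/4}\big(\nu E\rho(b^\circ)^{8/3}\big)^{3/4}\le e^{CR}D^{1/2}H.$$
Since $|M(z)|\le M(s)$ and $D^{1/2}H=D^{2/5}$, we conclude that
$$|M'(z)-(z-i\tau)M(z)|\le D^{3/8}M(s).\tag{5.5}$$
For $t=\tau=0$ this reads $|(\log M)'(s)-s|\le D^{3/8}$, which proves (a).

Put $F(z)=M(z)e^{-(z-i\tau)^2/2}$. By (5.5) and (a), we have $|F'|\le2D^{3/8}e^{(t-\tau)^2/2}$ on the segment from $i\tau$ to $z$. This segment has length at most $3\sqrt H$, and $|F(i\tau)-\varphi(\tau)|\le2D^2$ by (5.3). Integrating along the segment proves (b).

For (c) we use (3.5) for the truncated matrix. With $Y=X+b^\circ$,
$$\tfrac14|e^{zX}+e^{zY}|^2\le\tfrac12(e^{2sX}+e^{2sY})-\tfrac12e^{s(X+Y)}(1-\cos tb^\circ).$$
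The variables $X$ and $Y$ have the same law, with $|X|\le2$, $|EX|\le2D^2/n$ and $EX^2\le4/n$. So the mean of the left side is at most $1+(e^{CR}-e^{-CR}V^\circ(t))/n$. Consequently
$$|M(z)|^2\le\exp\Big(4R+\frac dn\big(e^{CR}-e^{-CR}V^\circ(t)\big)\Big).$$
As $V^\circ(t)\ge H/2$ and $d/n\ge1/3$, this is at most $e^{-2\sqrt H}$. ∎

**Proof of (2.9):** By Lemma 4.4(a), it remains to evaluate $Eu(T)$. Put
$$Q=\sup_{|t|\ge1/D}|t|^\alpha|\tilde q(t)|+\|q\|D^{k+1}.$$
Call a term *negligible* if it is $O(\|q\|L_{k+3}+QD^{\alpha+1/4})$. We always have $|\tilde u|\le C\|q\|$, and Lemma 4.4(c) gives
$$|\tilde u(t)|\le Q|t|^{-\alpha}\qquad\text{for }|t|\ge1/D.\tag{5.6}$$

We introduce the cutoff
$$\chi(x)=\int w(s/R)\psi(x-s)\,ds=\psi(x)\int w(s/R)e^{sx-s^2/2}\,ds.$$
If $Z$ is an independent standard normal variable, then $0\le1-\chi(x)\le P(|x+Z|>R)$. The exponential Chebyshev inequality with $s=\pm R/2$ and Lemma 5.4(a) yield
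$$E(1-\chi(T^\circ))\le4e^{-R^2/4},\qquad\int(1-\chi)\psi\,dx\le2e^{-R^2/4}.\tag{5.7}$$
By (5.3) and (5.7), $Eu(T)-E(u\chi)(T^\circ)$ is negligible.

The function $u\psi$ is continuous and $\tilde u$ is integrable, so Fourier inversion holds at every point. Hence
$$E(u\chi)(T^\circ)=\int\tilde u(t)\Gamma(t)\,dt,\qquad\Gamma(t)=\frac1{2\pi}\int w(s/R)e^{-s^2/2}M(s+it)\,ds.$$
The integral over $\{V\ge H\}$ is $O(e^{-\sqrt H}(\|q\|/D+Q))$ by Lemma 5.4(c) and (5.6). The integral over $\Lambda_0$ is $O(\|q\|R\sqrt He^{-c/D^2})$ by Lemmas 4.4(b) and 5.4(a). Both are negligible.

Now let $\tau\in\mathscr R$. On $\Lambda_\tau$ we have $|t|\ge\max(1/D,|\tau|/2)$, and Lemma 5.4(b) gives
$$\Gamma(t)=\varphi(\tau)\Gamma_0(t-\tau)+O(RD^{3/8}\sqrt H),\qquad\Gamma_0(v)=\frac{\hat\chi(v)}{2\pi}=\frac{R\hat w(Rv)}{2\pi}e^{-v^2/2}.$$
By (2.8), $\sum_{\tau\in\mathscr R}|\tau|^{-\alpha}\le CD^\alpha$. The error terms therefore contribute at most $CQRD^{3/8}HD^\alpha$ in total. This is negligible because $3/8-1/10>1/4$.

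It remains to show that the sum of the quantities
$$\epsilon_\tau=\varphi(\tau)\Big(\int_{\Lambda_\tau}\tilde u(t)\Gamma_0(t-\tau)\,dt-\tilde q(\tau)\Big),\qquad\tau\in\mathscr R,$$
is negligible. We claim that
$$|\epsilon_\tau|\le C\min\big(Q|\tau|^{-\alpha},\ \|q\|D^{k+1+\beta}\big).\tag{5.8}$$
The first bound follows from (5.6) and $\|\Gamma_0\|_1\le\|\hat w\|_1$.

For the second bound, let $t\notin\Lambda_\tau$. Since $V''\le1$ and $V=H$ at the endpoints of $\Lambda_\tau$, we have $V(\tau)+(t-\tau)^2/2\ge H$. By (3.6),
$$|\varphi(\tau)\Gamma_0(t-\tau)|\le Re^{-H/2}e^{-(t-\tau)^2/4}.$$
So the integral in $\epsilon_\tau$ can be extended to $\mathbb R$ at a cost $O(\|q\|Re^{-H/2})$. By (5.7) and Lemma 4.4(c),
$$\int_{\mathbb R}\tilde u(t)\Gamma_0(t-\tau)\,dt=\int u\psi\chi\,e^{-i\tau x}dx=\tilde q(\tau)+O(\|q\|D^{k+1+\beta}).$$
This proves (5.8).

At most $2D^{-\beta}$ resonances satisfy $|\tau|\le D^{-1-\beta}$. For these we use the second bound in (5.8), and for the others the first. By (2.8) and the choice of $\beta$,
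$$\sum_{\tau\in\mathscr R}|\epsilon_\tau|\le C\|q\|D^{k+1}+CQD^{\alpha+1},$$
which is negligible. ∎

## 6. Proof of Theorem 2.4

(a) By (2.8), the $j$th resonance on either side of 0 has modulus at least $j\pi(1-K_3D^{1/2})/(2D)$. Thus (2.9) gives
$$|\mathscr E_k(q)|\le K_3\|q\|L_{k+3}+(\gamma_\alpha+CD^{1/4})[q]_\alpha D^\alpha.$$
This implies (2.5) when $D$ is below a threshold depending on $k$, $\alpha$ and $\gamma$. Above that threshold, $L_{k+3}\ge D^{k+1}$ is bounded below and (4.3) applies.

(b) The extremal example is the balanced median statistic. Let $n$ be a multiple of 4, and let $A$ be the standardization of $(\varepsilon_i\varepsilon_j)$, where half of the $\varepsilon_i$ equal 1 and the others equal $-1$. With $h=4\sqrt{n-1}/n$,
$$|a_{ij}|=h/4,\qquad T\in h\mathbb Z,\qquad b\in\{0,\pm h\},\qquad V(t)=h^{-2}(1-\cos th).$$
As $n\to\infty$, we have $h\sim4D$ and $L_{k+3}\sim D^{k+1}$. For large $n$ the resonances are exactly the points $2\pi j/h$ with $j\in\mathbb Z\setminus\{0\}$, and $\varphi=1$ at each of them.

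For $\lambda>0$ take
$$q_\lambda(x)=\frac1{\sqrt{2\pi}}\int(\lambda+|v|)^{-\alpha}\cos(vx)\,dv.$$
This function is continuous, $\|q_\lambda\|\le C\lambda^{1-\alpha}$, and $\tilde q_\lambda(t)=E(\lambda+|t+Z|)^{-\alpha}$. We have
$$|t|\le(\lambda+|t+Z|)\max(1,|Z|/\lambda).$$
Dominated convergence therefore gives $|t|^\alpha\tilde q_\lambda(t)\to1$ as $|t|\to\infty$, and $[q_\lambda]_\alpha\to1$ as $\lambda\to\infty$. For fixed $\lambda$ it follows that
$$D^{-\alpha}\sum_{j\ne0}\tilde q_\lambda(2\pi j/h)\to2\zeta(\alpha)(2/\pi)^\alpha=\gamma_\alpha\qquad(n\to\infty).$$
If (2.5) holds, comparison with (2.9) yields
$$\gamma_\alpha\le\gamma[q_\lambda]_\alpha+(K_2+K_3)\|q_\lambda\|.$$
Letting $\lambda\to\infty$ gives $\gamma\ge\gamma_\alpha$. ∎

## 7. Proofs of Theorems 2.2 and 2.10

For the necessity we construct statistics for which $Eq(\mathscr T_A)$ is close to the trapezoidal rule for $\int q\psi\,dx$, with any small mesh and any offset. The link between the error of that rule and Fourier decay is classical [see Rahman and Schmeisser (1990)].

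The first lemma preserves the support points exactly. This is needed because $q$ is not yet known to be continuous.

**7.1. Lemma.** *Let $\xi$ have finite support, mean 0 and variance 1, and fix $m$. There are two-sample matrices $A_n$ such that the variables $\mathscr T_{A_n}$ are uniformly bounded and converge to $X_m$ in total variation. Moreover, $L_{p,A_n}\to m^{1-p/2}E|\xi|^p$ for $p\ge2$.*

**Proof:** Let $\Sigma$ be the sum of the absolute values of the support points, and fix an integer $r\ge2+\Sigma^2$. For each support point $x$, take $\lfloor(n-r)P(\xi=x)\rfloor$ scores $d_j$ equal to $x$. Their sum $s_1$ and their sum of squares $s_2$ satisfy
$$|s_1|\le\Sigma,\qquad n-r-\Sigma^2\le s_2\le n-r.$$
The number of unassigned scores is at least $r$ and is bounded in $n$. Set all but two of them equal to 0, and choose the last two, $y$ and $y'$, so that
$$y+y'=-s_1,\qquad y^2+y'^2=\frac{n(n-1)}{n-m}-s_2.$$
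The last expression is bounded in $n$ and is at least $r\ge s_1^2/2$. So real solutions exist and are bounded.

The standardized entries of $A_n=(1_{\{i\le m\}}d_j)$ are $m^{-1/2}(1_{\{i\le m\}}-m/n)d_j$, and $\mathscr T_{A_n}=m^{-1/2}\sum_{i\le m}d_{\Pi(i)}$. All assertions follow as $n\to\infty$. ∎

**7.2. Lemma.** *There are an integer $j_0\ge1$, a compact rectangle $\Omega\subset\mathbb R\times(0,\infty)$ with nonempty interior, and variables $\xi_{y,v}$ for $(y,v)\in\Omega$, all depending only on $k$, with the following properties. The support of $\xi_{y,v}$ is $\{y+jv:j\in\mathbb Z,\ |j|\le j_0\}$. The probabilities of these points are positive and continuous in $(y,v)$. The first $k+2$ moments of $\xi_{y,v}$ are standard normal.*

**Proof:** The vector $(EZ,\dots,EZ^{k+2})$ is interior to the convex hull of the points $(x,\dots,x^{k+2})$ with $x$ rational. Otherwise separation would give a nonconstant nonnegative polynomial with normal expectation zero.

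The vector is therefore interior to the hull of finitely many such points. We may take these to correspond to $x=jv_0$, $|j|\le j_0$, for some $v_0>0$. Being interior, the vector is a convex combination of them with all weights positive.

Now move the nodes to $y+jv$. Keep all but $k+3$ of the weights fixed, and determine the others from the moment equations of orders $0,\dots,k+2$. This is a Vandermonde system, so its solution is continuous and remains positive near $(y,v)=(0,v_0)$. ∎

For these variables $e_{k,m}'=\psi$, so $\int qe_{k,m}'\,dx=\tilde q(0)$.

**7.3. Lemma.** *Let $0<\alpha\le k+1$, let $q$ be a bounded Borel function, and let $\Omega'\subset\Omega$ be a rectangle with nonempty interior. Suppose that*
$$|Eq(X_m)-\tilde q(0)|\le Nm^{-\alpha/2}$$
*for all $m$ and all $\xi=\xi_{y,v}$ with $(y,v)\in\Omega'$. Then there are $h_0,C'>0$, depending only on $k,\alpha,\Omega'$, such that*
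$$\Big|h\sum_{j\in\mathbb Z}(q\psi)(x+jh)-\tilde q(0)\Big|\le C'(N+\|q\|)h^\alpha\tag{7.4}$$
*for all $x\in\mathbb R$ and $0<h\le h_0$, and $[q]_\alpha\le C'(N+\|q\|)$. If $\alpha>1$, then $q$ is continuous.*

**Proof:** The variable $X_m$ takes its values in the lattice $\mathbb L=y\sqrt m+h\mathbb Z$, where $h=v/\sqrt m$. For $x\in\mathbb L$ put $\theta_x=P(X_m=x)-h\psi(x)$. We first show that, uniformly on $\Omega$ and for $m\ge4$,
$$\sum_{x\in\mathbb L}|\theta_x|\le Cm^{-(k+1)/2}.\tag{7.5}$$

Let $f$ be the characteristic function of $\xi_{y,v}$. Two neighbouring support points have probabilities bounded below, so $|f(t)|\le e^{-ct^2}$ for $|t|\le\pi/v$. By the matching of moments, $f(t)-e^{-t^2/2}$ is $O(|t|^{k+3})$ and its derivative is $O(|t|^{k+2})$. Telescoping the $m$th powers shows that $f(t/\sqrt m)^m-e^{-t^2/2}$ and its derivative are $O(m^{-(k+1)/2}e^{-ct^2})$ for $|t|\le\pi/h$.

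On the same interval, Poisson summation shows that $\sum_{x\in\mathbb L}h\psi(x)e^{itx}-e^{-t^2/2}$ and its derivative are $O(e^{-cm})$. Parseval's identity on $[-\pi/h,\pi/h]$ now gives
$$\sum_{x\in\mathbb L}(1+x^2)\theta_x^2\le Chm^{-(k+1)}.$$
Since $\sum_{x\in\mathbb L}(1+x^2)^{-1}\le C/h$, the Cauchy–Schwarz inequality proves (7.5).

Given $x$ and a sufficiently small $h$, choose $m\ge4$ such that $v=h\sqrt m$ lies in the second factor of $\Omega'$. Then choose $y$ in the first factor with $y\sqrt m\in x+h\mathbb Z$. The hypothesis and (7.5) give (7.4).

Next let $t=\pm2\pi/h$. Multiply the expression between the bars in (7.4) by $e^{-itx}$ and average over $x\in[0,h]$. The result is $\tilde q(t)$. This bounds $|t|^\alpha|\tilde q(t)|$ for $|t|\ge2\pi/h_0$. For smaller $|t|$ we use $|\tilde q|\le\|q\|$.

Finally let $\alpha>1$. Then $\tilde q$ is integrable, so $q\psi$ agrees almost everywhere with a continuous function $f_0$, and $|f_0|\le\|q\|\psi$. By Poisson summation,
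$$\Big|h\sum_jf_0(x+jh)-\tilde q(0)\Big|\le\sum_{j\ne0}|\tilde q(2\pi j/h)|\le C[q]_\alpha h^\alpha.$$
Fix $x$. For almost every $h$, the functions $q\psi$ and $f_0$ agree at all points $x+jh$ with $j\ne0$. For such $h\le h_0$, comparison with (7.4) bounds $|(q\psi)(x)-f_0(x)|$ by a constant times $h^{\alpha-1}$. Letting $h\to0$ gives $q\psi=f_0$ everywhere. ∎

**Proof of Theorem 2.2:** The sufficiency and the first inequality in (2.3) follow from Theorem 2.4(a).

Conversely, suppose that the supremum over two-sample matrices has a finite value $N$. Apply this to the matrices of Lemma 7.1 for $\xi=\xi_{y,v}$, and let $n\to\infty$. The expectations of $q$, the cumulants and the ratios $L_{p,A_n}$ all converge. Hence, on $\Omega$,
$$|Eq(X_m)-\tilde q(0)|\le N\big(m^{-(k+1)/2}E|\xi|^{k+3}+(E\xi^4/m)^{\alpha/2}\big)\le CNm^{-\alpha/2}.$$
Lemma 7.3 with $\Omega'=\Omega$ gives the continuity of $q$ and the second inequality in (2.3). ∎

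**Proof of Theorem 2.10:** Assume (a). For finitely supported $\xi$, Theorem 2.2 and Lemma 7.1 give
$$\Big|Eq(X_m)-\int qe_{k,m}'\,dx\Big|\le2N_{k,k+1}(q)\,E|\xi|^{k+3}\,m^{-(k+1)/2}.$$
A general $\xi$ with $k+3$ moments is a limit in $L^{k+3}$ of standardized finitely supported variables. Since $q$ is bounded and continuous, the inequality persists in the limit. This proves (b), which implies (c).

Assume (c). For each integer $N\ge1$, consider the set of those $(y,v)\in\Omega$ for which
$$|Eq(X_m)-\tilde q(0)|\le Nm^{-(k+1)/2}\qquad\text{for all }m.$$
These sets are closed because $q$ is continuous, and by (c) they cover $\Omega$. By Baire's theorem, one of them contains a rectangle with nonempty interior. Lemma 7.3 gives (a). ∎

**7.6. Remark.** We show that the restriction $\alpha>1$ in Theorem 2.2 cannot be dropped. Put $n_l=2^{l^2}$ and
$$q(x)=\sum_{l\ge1}\sum_{j=1}^{2^l}\frac{\cos(jn_lx)}{jn_l}.$$
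The frequencies are distinct and the coefficients are summable. By the formula in Remark 2.11(b), $q\in\mathscr Q_1$ and $\tilde q\ge0$. For $x=0$ and $h=2\pi/n_l$, Poisson summation shows that the left side of (7.4) equals
$$\sum_{j\ne0}\tilde q(jn_l)\ge\sum_{j=1}^{2^l}\frac1{jn_l}\ge\frac{l\log2}{2\pi}\,h.$$
So (7.4) fails for $\alpha=1$. Arguing with Lemmas 7.1 and 7.3 as above, we find $N_{k,1}(q)=\infty$ for every $k\ge1$.
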